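Claude

*Autonomous unpublished manuscript*

*Article*

# Stochastic Differential Equations with Linear Drift, a Given Marginal Density and a Given Positive Rational Spectrum

**Abstract:** A scalar stochastic differential equation (SDE) with linear drift can generate a stationary process with a given marginal density, but only with an exponential correlation function. This article studies what is possible in higher dimensions. The spectral density is any rational one without real zeros. The marginal density is continuous and positive on an interval, is unimodal up to a constant factor, has finite variance, and satisfies a mild tail condition. An SDE is called regular if it has smooth noise with a fixed controllable range and a smooth positive stationary density on a domain containing its mean. We prove that a regular SDE with linear drift and linear output realizes both characteristics exactly if and only if every sufficiently close marginal density occurs, with the given correlation function, for some random process. The resulting solution is mixing. In particular, the uniform distribution, and every symmetric unimodal density of the above class, is realized with every positive rational spectrum, including those of differentiable processes. Every density of the class is realized with every finite positive mixture of exponential correlation functions.

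**Keywords:** stochastic differential equations; marginal probability density; correlation function; rational spectral density; non-Gaussian stationary process; stochastic realization

**MSC:** 60H10; 60G10; 60J60; 65C30

## 1. Introduction

Random inputs in structural mechanics, radio engineering, turbulence and finance are often known through two characteristics only: the marginal probability density $p$ and the correlation function $\rho$. It is useful to generate such an input by a stochastic differential equation (SDE). The system and its input are then jointly Markov, so that the Fokker–Planck equation and numerical methods for SDEs apply. The SDE should also be ergodic, so that one long path reproduces both characteristics.

Two cases are classical. If $p$ is Gaussian, every rational spectral density is produced by a linear SDE [1]. If $\rho(t)=e^{-\lambda|t|}$ and $p$ is a centered density on $(a,b)$, one can take

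$$dY=-\lambda Y\,dt+\sigma(Y)\,dW,\qquad \sigma^2(y)=\frac{2\lambda}{p(y)}\int_y^b\xi p(\xi)\,d\xi, \tag{1}$$

see [2–4]. Averina [5] uses (1), with uniform, beta and Gaussian densities, to test estimates of marginal densities. She also points out that real inputs are often differentiable and that constructions of such processes are needed. Equation (1) does not provide them.

Beyond these cases, the known constructions cover particular families. Second-order equations give narrowband processes [3,6]. Bibby, Skovgaard and Sørensen [4] add independent solutions of (1). This gives positive mixtures of exponentials, provided that $p$ can be decomposed as a convolution. A nonlinear function of a Gaussian process [7] has any desired marginal, but only a restricted set of correlation functions. Randomized spectral models [8,9] reproduce $\rho$ exactly but are not ergodic. Arbitrary marginals with certain convex correlation functions are obtained from piecewise constant processes [9] and, in discrete time, from binary sequences [10].

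We study the multidimensional form of (1):

$$dX(t)=AX(t)\,dt+\sigma(X(t))\,dW(t),\qquad Y(t)=c^TX(t). \tag{2}$$

Here $X(t)\in\mathbb R^n$, $W$ is a standard Wiener process, and $A$ is stable, i.e., its eigenvalues have negative real parts. The dimension $n$ may be chosen freely.

For a stationary solution with square-integrable state and noise coefficient there are two obvious restrictions. The spectral density of $Y$ is rational. Also, $p$ and $\rho$ must be *compatible*: at least one random process, ergodic or not, must have them both.

This article shows that there is essentially no other restriction. Suppose that the spectral density has no real zeros and that $p$ is admissible in the sense of Definition 1. Theorem 2 states that a regular SDE (2), in the sense of Definition 3, realizes $p$ and $\rho$ if and only if $p$ is an interior point of the set of densities compatible with $\rho$. To our knowledge, the result is new even for the uniform distribution.

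The proof uses the fact that, with a linear drift, the correlation function depends only on the one-time law of the state. A non-ergodic mixture of processes with the same drift can therefore be replaced by one diffusion, as in Gyöngy's mimicking theorem [11], without changing $p$ or $\rho$. The main difficulty is to represent $p$ exactly as such a mixture with a single finite matrix $A$. We do this with smooth pulses that reach a prescribed level in finite time and never exceed it.

## 2. SDEs with Linear Drift and Their Stationary Distributions

Let $I=(a,b)$, where $-\infty\le a<0<b\le\infty$. Functions on $I$ are extended by zero, and $\langle y\rangle=1+|y|$. A function $h$ is *centered* if $\int yh(y)\,dy=0$. A nonzero mean is obtained by adding a constant to $Y$.

Throughout the article,

$$\rho(t)=\int_{\mathbb R}e^{i\omega t}S(\omega)\,d\omega,\qquad \rho(0)=1,$$

where $S$ is even, rational and strictly positive on $\mathbb R$. Its denominator has degree $2d$, and $S(\omega)\asymp(1+\omega^2)^{-k}$ for an integer $k\ge1$.

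**Definition 1.** A centered probability density $p$ with finite variance is *admissible* if it is continuous and positive on $I$ and, for some constant $C_p$,

$$p(y')\le C_p\,p(y)\quad\text{whenever $y$ lies between $0$ and $y'$}, \tag{3}$$

$$\int_y^b\xi p(\xi)\,d\xi\le C_p\langle y\rangle^2p(y),\qquad y\in I. \tag{4}$$

Condition (3) holds for bounded unimodal densities. Condition (4) says that $\sigma$ in (1) grows at most linearly, and it follows from (3) if $I$ is bounded. After centering, all log-concave densities are admissible, as are the lognormal densities and the Student densities with finite variance.

**Definition 2.** A centered law with finite variance $v$ is *compatible* with $\rho$ if there is a process $Y(t)$, $t\ge0$, such that every $Y(t)$ has this law and $\mathbb E\,Y(s)Y(t)=v\rho(t-s)$. Positive multiples of compatible laws are also called compatible.

Taking mixtures shows that a sum of compatible measures is compatible.

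**Definition 3.** SDE (2) is *regular* if there are a connected open set $D\ni0$ and a subspace $N$ with the following properties:

1. The matrix $\sigma$ is $C^\infty$ on $D$, and its range is $N$ at every point of $D$.
2. $N+AN+\dots+A^{n-1}N=\mathbb R^n$.
3. There is a stationary solution that never leaves $D$, has a smooth positive density on $D$, and satisfies $\mathbb E(|X|^2+\|\sigma(X)\|^2)<\infty$.

A density $p$ is *realizable* with $\rho$ if, for some regular SDE, this solution gives an output $Y$ with marginal density $p$ and correlation function $\rho$.

Suppose that the law of a process $X(t)$ does not depend on $t$ and has a finite second moment, and that $M(t)=X(t)-X(0)-\int_0^tAX\,ds$ is a martingale. Then $\mathbb EX=0$. With $P=\mathbb EXX^T$ and $Q=\mathbb E[M]_1$, we have

$$\mathbb E\,Y(s)Y(s+t)=c^Te^{tA}Pc\quad(t\ge0),\qquad P=\int_0^\infty e^{tA}Qe^{tA^T}dt. \tag{5}$$

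A *stationary pair* $(\mu,\Sigma)$ consists of a finite measure $\mu$ with finite second moment and a finite measure $\Sigma$ with values in the nonnegative definite matrices, such that

$$\int Ax\cdot\nabla F\,d\mu+\frac12\int\nabla^2F:d\Sigma=0,\qquad F\in C_c^\infty(\mathbb R^n). \tag{6}$$

We use the same letter for a measure and its density. Equation (6) is linear in $(\mu,\Sigma)$, and a regular SDE has the pair $(\mu,\mu\sigma\sigma^T)$.

The following statement is a special case of the superposition principle [12, Theorem 2.5]. Solutions on successive time intervals are concatenated to cover the half-line.

**Theorem 1.** *Let $(\mu,\Sigma)$ be a stationary pair, where $\mu$ is a probability measure and $\Sigma=\sigma\sigma^T\mu$ for a Borel function $\sigma$. Then (2) has a weak solution such that $X(t)$ has law $\mu$ for all $t\ge0$.*

For a pair with densities, call a closed set $K$ *negligible* if there are nonnegative functions $F_j\in C_b^2$, equal to $1$ on $K$, such that

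$$\int\Big(\mu F_j+\big|\mu Ax\cdot\nabla F_j+\tfrac12\Sigma:\nabla^2F_j\big|\Big)dx\to0. \tag{7}$$

A compact set is negligible if $\mu$ and $\Sigma$ are smooth near it and vanish on it to infinite order. Indeed, one can take cutoff functions supported in its $1/j$-neighborhood, with second derivatives $O(j^2)$.

**Lemma 1.** *Let a stationary pair be carried by an open set $D$ and be smooth there. Suppose that $\int\mu=1$, and that $\mu>0$ and $\Sigma$ has constant range on $D$. Suppose also that $\partial D$ is covered by countably many negligible sets. Then $\sigma=(\Sigma/\mu)^{1/2}$ is smooth on $D$, and (2) has a stationary solution with density $\mu$ that never leaves $D$.*

**Proof.** The square root is smooth because the range is constant. Take the solution given by Theorem 1, and let $\tau$ be the hitting time of a negligible set. By Itô's formula and (7),

$$\mathbb P(\tau\le t)\le\mathbb EF_j(X(\tau\wedge t))\to0.$$

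Hence the solution stays in $D$. The coefficients are locally Lipschitz there, so the solution is unique and Markov. Its one-time law is constant, and therefore it is stationary. $\square$

**Lemma 2.** *The solution of a regular SDE started at any point of $D$ stays in $D$, and its law converges to the stationary law in total variation. In particular, the stationary solution is mixing. If its output has correlation function $\rho$, the output paths are of class $C^{k-1}$.*

**Proof.** The Stratonovich drift is $Ax$ plus an $N$-valued field. Constant fields in $N$ are smooth combinations of the columns of $\sigma$, and their repeated brackets with the drift span $\sum_jA^jN=\mathbb R^n$. Thus the parabolic Hörmander condition holds. It implies that the semigroup $\Pi_t$ of the solution killed outside $D$ has smooth transition densities [13].

Since $\Pi_t1=1$ almost everywhere, we have $\Pi_t1(x)=\Pi_s1(x)$ for all $x\in D$ and $0<s<t$. Letting $s\to0$ gives $\Pi_t1\equiv1$.

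Suppose that $\Pi_t1_G=1_G$ almost everywhere. The sets $\{\Pi_t1_G>0\}$ and $\{\Pi_t1_{D\setminus G}>0\}$ are open and cover $D$. Their intersection is null, hence empty. Since $D$ is connected, $G$ is null or conull. So the stationary law is ergodic and is the only invariant density.

A continuous Markov semigroup of integral operators with a unique invariant density, positive almost everywhere, carries every initial density to the invariant one in $L^1$ [14]. We apply this to the density $\Pi_1(x,\cdot)$.

Finally, the spectral density of $Y$ is $(2\pi)^{-1}|c^T(i\omega-A)^{-1}Q^{1/2}|^2$, and $Q$ has range $N$. The decay $O(\omega^{-2k})$ forces $c^TA^jN=0$ for $j\le k-2$. Hence $Y^{(j)}=c^TA^jX$ for $j\le k-1$. $\square$

Our intermediate processes may have jumps and need not be ergodic. A *system* is a pair $(A,c)$ with $A$ stable. A *model* on this system is a bounded, strictly stationary càdlàg process $X$ with

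$$\mathbb E[X(s+t)\mid X(u),\,u\le s]=e^{tA}X(s),\qquad t\ge0.$$

Its *marginal* and *spectrum* are the one-time law and the spectral density of its output $c^TX$. A *$\rho$-model* is a model whose spectrum is a multiple of $S$. We use the following elementary facts.

- Finitely many systems can be placed in their direct sum. On a given system, scalar multiples, independent sums and uniformly bounded mixtures of models are models. A mixture averages both the marginals and the spectra.
- The product of the outputs of independent models $X,X'$ is an output of the model $X\otimes X'$.
- A centered function of a stationary irreducible finite Markov chain is an output. The state is the centered indicator vector of the chain.
- Call $H$ a *filter* if it is a real proper rational function of $i\omega$ with poles in the open left half-plane. Filtering an output $Y$ gives an output, since the state of the filter can be appended to $X$. The spectrum is multiplied by $|H|^2$, and the new output is bounded by $\|H\|\,\|Y\|_\infty$.

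Here $\|H\|$ is the total variation of the measure whose Fourier transform is $H$. This norm is submultiplicative and is finite for every bounded rational function.

Every model has a stationary pair. Let $\mu$ be the law of $X(0)$, and put

$$\Sigma=\mathbb E\Big[\int_0^1\delta_{X(s)}\,d\langle M^c\rangle_s+2\sum_{0<s\le1}\Delta X_s\Delta X_s^T\int_0^1(1-u)\,\delta_{X(s-)+u\Delta X_s}\,du\Big]. \tag{8}$$

Then (6) follows from Itô's formula. The measure $\Sigma$ has total mass $Q$ and is carried by the convex hull of the support of $\mu$.

Consider the probability density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball of $\mathbb R^m$. Let $\phi_{m,r}$ be the density of $rx_1$ under this law. The next lemma is the $n$-dimensional form of the radial construction used in [3].

**Lemma 3.** *Let $A$ be a stable $n\times n$ matrix, let $Q\ge0$ be such that $P$ in (5) is positive definite, and let $m\ge n$. There is a model with covariance matrix proportional to $P$ that has the following properties. Its pair is smooth on $\mathbb R^n$ and vanishes off $\mathcal E=\{x^TP^{-1}x<1\}$. At each point of $\mathcal E$, $\mu>0$ and $\Sigma$ is a positive multiple of $Q$. For $c\ne0$, its marginal is $\phi_{m,r}$ with $r^2=c^TPc$.*

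*Consequently, for every $r>0$, every nonzero rational spectral density with denominator of degree at most $2m$ is proportional to the spectrum of a model with marginal $\phi_{m,r}$.*

**Proof.** After a linear change of variables, $P$ is the identity and $Q=-A-A^T$. Let $\mu(x)=\gamma(|x|^2)$ be the $n$-dimensional marginal of the above density on $\mathbb R^m$, and put

$$\Sigma(x)=\frac Q2\int_{|x|^2}^\infty\gamma(s)\,ds.$$

The flux $\mu Ax-\frac12\operatorname{div}\Sigma=\frac12\gamma(|x|^2)(A-A^T)x$ has zero divergence, so (6) holds. Lemma 1 gives the process.

For the last assertion, use spectral factorization to write the given function as $|c^T(i\omega-A)^{-1}e|^2$, where $(A,e)$ is controllable and has dimension at most $m$. Take $Q=ee^T$ and rescale the model. $\square$

We call $\phi=\phi_{m,r}$ a *bump* if $m\ge(k+2)d$, $0<r\le1$ and $[-3r,3r]\subset I$. By Lemma 3, every bump is the marginal of a $\rho$-model.

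## 3. Approximation and Correction of Marginal Probability Densities

From now on, $p$ is admissible. We first approximate compatible laws by marginals of $\rho$-models. At this stage the systems may grow without bound.

**Lemma 4.** *Let $Y$ be an $I$-valued random variable whose law is compatible with $\rho$ and has variance $v>0$. There are $\rho$-models with outputs $Y_j+Z_j$ such that $Y_j$ takes values in $I$, $Y_j(0)\to Y$ in law, $\|Z_j\|_\infty\to0$, and*

$$\mathbb EF(Y_j(0))\le\mathbb EF(Y)\quad\text{for every convex }F. \tag{9}$$

**Proof.** *Step 1: finite Markov chains.* Let $Y(t)$ be a process as in Definition 2. Fix $L>0$, an integer $n\ge\max(L,2)$, and a finite σ-field $\mathcal G$ whose atoms have positive probability. Put $h=L/n$ and $\eta_l=\mathbb E[Y(lh)\mid\mathcal G]$.

Consider the chain with states $(G,l)$, where $G$ is an atom and $1\le l\le n$. It jumps at rate $1/h$. If $l<n$, it moves to $(G,l+1)$. If $l=n$, it moves to $(G',1)$ with probability $\mathbb P(G')$. Its output is the value of $\eta_l$ on $G$.

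In the stationary regime, this output is $I$-valued and satisfies (9). Its covariance function is

$$\sum_{j<n}\mathbb P(\mathcal N_{|t|/h}=j)\,\frac1n\sum_{l=1}^{n-j}\mathbb E\,\eta_l\eta_{l+j},$$

where $\mathcal N$ is a standard Poisson process. Let $\mathcal G$ increase so that $\eta_l\to Y(lh)$ in $L^2$. The marginal and its variance converge to those of $Y$. The covariance function converges in $L^1(\mathbb R)$ to $\mathbb ER_L(h\mathcal N_{|t|/h})$, where $R_L(t)=(1-|t|/L)_+v\rho(t)$.

As $n\to\infty$, this function tends to $R_L(t)$ pointwise, and it is bounded by

$$v\,\mathbb P(h\mathcal N_{|t|/h}\le L)\le ve^{L-|t|/2}.$$

Also, $R_L\to v\rho$ in $L^1$ as $L\to\infty$. We thus obtain $I$-valued outputs $U_i$ that satisfy (9) and converge to $Y$ in law and in variance. Their covariance functions converge to $v\rho$ in $L^1$. Equivalently, their spectra $S_i$ satisfy $\|S_i-vS\|\to0$.

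*Step 2: smoothing.* Apply the filter $H=(1+i\omega/\Omega)^{-k}$, whose kernel is a bounded probability density. The filtered output $\tilde U_i$ is $I$-valued and satisfies (9) by Jensen's inequality. Moreover,

$$\lim_{i\to\infty}\mathbb E|\tilde U_i(0)-U_i(0)|^2=v\int|1-H|^2S\,d\omega,$$

and the right side tends to $0$ as $\Omega\to\infty$.

*Step 3: restoring the spectrum.* Write

$$(1+\Omega^{-1})vS-|H|^2S_i=vS(1-|H|^2)+\frac v\Omega S(1+g),\qquad g=\frac{\Omega|H|^2}{vS}(vS-S_i). \tag{10}$$

We claim that, for large $i$, each term on the right is the spectrum of an output bounded by $C\Omega^{-1/2}$, with $C$ independent of $\Omega$.

The first term equals

$$v\,\omega^2S(\omega)\cdot\frac1{\Omega^2+\omega^2}\sum_{j<k}|1+i\omega/\Omega|^{-2j}.$$

The function $v\omega^2S$ is the squared modulus of a fixed filter. The function $(\Omega^2+\omega^2)^{-1}$ is the spectrum of a two-state chain with values $\pm(\pi/\Omega)^{1/2}$. The remaining filters have norm $1$. A sum of $k$ independent filtered chains proves the claim for this term.

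For the second term, note that $|H|^2/S$ is bounded and rational. Hence $\|g\|\le1/2$ for large $i$. Factor $1+g=|G|^2$, where the filter $G$ has its zeros in the open left half-plane and $G(\infty)=1$. Then $\log G$ is the transform of an integrable function on $[0,\infty)$. Therefore

$$2\|\log G\|=\|\log(1+g)\|\le\log2,$$

and $\|G\|\le\sqrt2$. Applying $(v/\Omega)^{1/2}G$ to a fixed model with spectrum $S$ proves the claim.

Add independent outputs with these two spectra to $\tilde U_i$. By (10), the result is the output of a $\rho$-model. It remains to let $\Omega\to\infty$, with $i=i(\Omega)$ sufficiently large. $\square$

**Lemma 5.** *Let $q$ be continuous on $I$ and compatible with $\rho$, with $0\le q\le p$. There are a constant $C_0$ and functions $g_j\in C_c(I)$, each a multiple of the marginal of a $\rho$-model, such that $0\le g_j\le C_0p$ and $g_j\to q$ locally uniformly on $I$.*

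**Proof.** Normalize $q$, so that $q\le Cp$, and apply Lemma 4. Fix $y_0>0$ with $[-y_0,y_0]\subset I$, and let $0<\delta<\min(1/4,y_0/2)$. Let $\zeta$ be uniform on $[1-2\delta,1-\delta]$ and constant in time. Let $Z$ be the output of a $\rho$-model whose marginal is a bump. With $\zeta$, $Z$ and $Y_j+Z_j$ independent,

$$\zeta(Y_j+Z_j)+\delta^2Z$$

is the output of a $\rho$-model. We may assume that $\|Z_j\|_\infty\le\delta^2$. The marginal density $g_j^\delta$ of this output then belongs to $C_c^\infty(I)$. As $j\to\infty$, it converges locally uniformly to

$$q^\delta(y)=\mathbb E\big[\zeta^{-1}q\big((y-\delta^2Z)/\zeta\big)\big].$$

If $|y|\ge y_0$, then $y$ lies between $0$ and the argument of $q$. By (3) and the boundedness of $p$, we have $q^\delta\le C_1p$ with $C_1$ independent of $\delta$. Also, $q^\delta\to q$ locally uniformly as $\delta\to0$.

Next, $g_j^\delta\le C_\delta p$ uniformly in $j$. These functions are uniformly bounded and vanish in a fixed neighborhood of each finite endpoint, so only an infinite endpoint needs attention. Let $b=\infty$ and $y\ge2$. Integrating first over $\zeta$ and then using (9) and (4), we get

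$$g_j^\delta(y)\le\frac{\mathbb P\big(Y_j\ge(1+\delta/2)y\big)}{\delta y}\le\frac{2\,\mathbb E(Y-y)_+}{\delta^2y^2}\le C_\delta p(y).$$

The case $a=-\infty$ is symmetric.

We remove the dependence on $\delta$ by averaging. Take a compact $K_1\subset I$, a number $\kappa\in(0,1]$, and an integer $L\ge C_\delta$. Choose successively members $f_1,\dots,f_L$ of the sequence $(g_j^\delta)$ and increasing compact sets $K_l\subset I$ such that

$$|f_l-q^\delta|\le\kappa p\ \text{ on }K_l,\qquad \operatorname{supp}f_l\subset K_{l+1}.$$

At each point, all but at most one of the $f_l$ are bounded by $(C_1+1)p$. Their average is therefore bounded by $(C_1+2)p$, and it is within $\kappa p$ of $q^\delta$ on $K_1$. Now let $\delta,\kappa\to0$ and $K_1\uparrow I$. $\square$

The error left by Lemma 5 must be corrected on one fixed system. The following pulse process is the basis of the correction.

**Lemma 6.** *For every $\varepsilon>0$ there are $\lambda\in(0,1)$ and a system of dimension $k+1$ with the following property. For every $\theta\in(0,1/4]$ there is a stationary process $V$ such that*

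$$0\le V\le1,\qquad\mathbb EV=\theta,\qquad\mathbb P(V=1)\ge(1-\varepsilon)\theta,$$

*and $V-\theta$ is the output of a model on this system, with spectrum proportional to $(\lambda^2+\omega^2)^{-1}(1+\omega^2)^{-k}$.*

**Proof.** Put $\beta=\lambda/8$. We pass an input $U$ with values in $[0,2]$ through the equations

$$x_1'=U-x_1,\qquad x_i'=x_{i-1}-x_i\quad(2\le i\le k),\qquad V=x_k.$$

Thus $(1+d/dt)^kV=U$. The response $V$ is the convolution of $U$ with a probability density, so it is monotone in $U$. The input alternates between pauses, during which $U=0$, and pulses.

*The shape of a pulse.* Let $t$ denote the age of the pulse. Let $u_0(t)$ equal $1-\beta$ on $[0,1]$, equal $1$ on $[2,\infty)$, and be linear in between. Let $v$ be the response to $u_0$ from the state $x\in[0,2]^k$ in which the pulse begins. For $t>2$, we have $(1+d/dt)^k(1-v)=0$. Hence $1-v$ and its first $k+1$ derivatives are bounded there by $Ce^{-t/2}$, where $C$ depends only on $k$.

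Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The *planned input* $u$ is the input whose response is

$$1-(1-v(t))\,\chi(t-t_*). \tag{11}$$

For $t_*\ge2$, it differs from $u_0$ only on $[t_*,t_*+1]$. We can choose $t_*=O(1+\log(1/\lambda))$, independent of $x$, such that $|u-1|\le\beta$ and $|u'|\le\beta$. From age $t_*+1$ on, $u=1$ and $x=(1,\dots,1)$.

*Switching.* A pause ends at rate $\lambda\theta/(1-\beta)$. During a pulse, $U=u$, and the pulse ends at rate

$$\frac{u'+\lambda(u-\theta)}u\in[\lambda/3,\,2\lambda].$$

In both regimes, the drift of $U$, including the compensator of its jumps, is $-\lambda(U-\theta)$.

The process regenerates whenever a pulse of age greater than $t_*+1$ ends. The mean cycle length is finite, so there is a stationary version. The vector $(U-\theta,x_1-\theta,\dots,x_k-\theta)$ is then a model whose matrix does not depend on $\theta$. Only its first coordinate has a martingale part. This gives the stated mean and spectrum.

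*The bound $V\le1$.* Start at a regeneration time, and set $U\equiv1$ before it, which gives the correct state $x$. Let $s_1<s_2<\dots$ be the later times at which a pulse reaches age $t_*$. Put $U^0\equiv1$. Let $U^j$ equal $U$ before $s_j$ and follow the planned input of the current pulse forever after $s_j$.

We have $U\le U^j$ up to time $s_{j+1}$. This is clear for $j=0$. For $j\ge1$, suppose that the pulse ends during $[s_j,s_j+1]$. Any subsequent pulse has age at most $1$ during the rest of this interval, so $U\le1-\beta\le U^j$ there. In all cases, $U\le1=U^j$ between $s_j+1$ and $s_{j+1}$.

Assume inductively that the response to $U^j$ never exceeds $1$. The input equal to $U$ before $s_{j+1}$ and to $1$ afterwards is at most $U^j$. From the start of the pulse active at $s_{j+1}$, its response is the function $v$ of that pulse. Hence $v\le1$, and (11) shows that the response to $U^{j+1}$ never exceeds $1$. It follows that $0\le V\le1$.

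*The atom at $1$.* Since $\mathbb EU=\theta$, the probability of being in a pulse is at least $\theta/(1+\beta)$. Pulses begin with intensity at most $2\lambda\theta$. Therefore

$$\mathbb P(V=1)\ge\theta\big[(1+\beta)^{-1}-2\lambda(t_*+1)\big].$$

The bracket tends to $1$ as $\lambda\to0$. $\square$

Let $\mathcal B$ be the Banach space of continuous functions on $I$ with finite norm $\sup|f|/p$. Let $\mathcal B_0$ be its subspace of centered functions. For an integral operator $\mathcal R$, let $|\mathcal R|$ be the operator whose kernel is the absolute value of the kernel of $\mathcal R$.

**Lemma 7.** *For every bump $\phi$ there are a system and a bounded linear operator on $\mathcal B$,*

$$\mathcal Tf=f+\mathcal Rf+\ell_0(f)\phi+\ell_1(f)\phi', \tag{12}$$

*where $\mathcal R$ is an integral operator, with the following properties.*

(i) *If $0\le f\in C_c(I)$, then $\mathcal Tf$ belongs to $C_c(I)$ and is a multiple of the marginal of a $\rho$-model on this system.*

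(ii) *$|\mathcal R|p\le p/10$, and $|\ell_i(f)|\le C\int\langle\xi\rangle^2|f(\xi)|\,d\xi$.*

(iii) *$|\mathcal R|(p1_{I\setminus K'})\to0$ locally uniformly on $I$ as compact intervals $K'$ increase to $I$.*

**Proof.** *Step 1: construction.* Let $\phi=\phi_{m,r}$ and $J=[-3r,3r]$. The numbers $\varepsilon\le1/2$ and $\theta_0\le r/8$ will be chosen below. For $j\ge0$, put

$$\theta_j=2^{-j}\theta_0,\qquad\chi_j(\xi)=\big(1-|\log_2\langle\xi\rangle-j|\big)_+.$$

The functions $\chi_j$ sum to $1$.

Fix $j$ and $\xi\in I\cap\operatorname{supp}\chi_j$, and write $\theta=\theta_j$. Then $\theta_0/2\le\theta\langle\xi\rangle\le2\theta_0$. Take $V$ from Lemma 6, and let $Z$ be the output of an independent $\rho$-model of dimension $d$ with marginal $\phi$. Put $s=\theta\xi/(1-\theta)$, so that $|s|\le r$, and define

$$Y_\xi=V\xi+(1-V)(Z-s)=\frac{\xi}{1-\theta}(V-\theta)-(V-\theta)Z+(1-\theta)Z. \tag{13}$$

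The scalar factors can be absorbed in the state. Hence $Y_\xi$ is the output of a model on a system that does not depend on $\xi$ or $j$.

Let $S_1$ be the normalized spectrum of $V$, let $S_2=S_1*S$, and let $v_\phi$ be the variance of $\phi$. The three terms on the right of (13) are uncorrelated processes. So the spectrum of $Y_\xi$ is

$$\operatorname{Var}V\Big(\frac{\xi^2}{(1-\theta)^2}S_1+v_\phi S_2\Big)+(1-\theta)^2v_\phi S.$$

Both $S_1$ and $S_2$ are $O((1+\omega^2)^{-k})$. For a large constant $\Lambda$, the functions $\Lambda S-S_1$ and $\Lambda S-S_2$ are therefore positive. They are rational, with denominators of degree at most $2(k+2)d$. By Lemma 3, they are proportional to the spectra of two fixed models, each with marginal $\phi$.

Mix these two models with $Y_\xi$, choosing the weights so that the terms $S_1$ and $S_2$ cancel. Put $\pi_j=\mathbb P(V=1)$. Since $\operatorname{Var}V\le\theta\le2\pi_j$, we obtain a multiple of the marginal of a $\rho$-model of the form

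$$\pi_j^{-1}\operatorname{Law}(Y_\xi)+\alpha_j(\xi)\phi,\qquad0\le\alpha_j(\xi)\le C\langle\xi\rangle^2. \tag{14}$$

Define $\mathcal Tf$ by integrating (14) against $\chi_j(\xi)f(\xi)\,d\xi$ and summing over $j$.

If $V=1$, then $Y_\xi=\xi$. Given $V=v<1$, the variable $Y_\xi$ has density

$$\psi_v(y)=\frac1{1-v}\,\phi\Big(\frac{y-\hat v\xi}{1-v}\Big),\qquad\hat v=\frac{v-\theta}{1-\theta}.$$

Hence

$$\pi_j^{-1}\operatorname{Law}(Y_\xi)=\delta_\xi+\frac{1-\pi_j}{\pi_j}(\phi+s\phi')+e_j(\xi,\cdot),$$

where

$$e_j(\xi,\cdot)=\pi_j^{-1}\,\mathbb E\big[\psi_V-\phi-s\phi';\ V<1\big].$$

This gives (12), with $\mathcal R$ having the kernel $\sum_j\chi_j(\xi)e_j(\xi,y)$. The bounds on $\ell_0$ and $\ell_1$ follow from $\pi_j^{-1}\le4\langle\xi\rangle/\theta_0$.

*Step 2: the estimate of $\mathcal R$.* In this step, constants depend only on $p$ and $\phi$. Call $v$ *large* if $v\langle\xi\rangle>r/2$.

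If $v$ is not large, then $v\le1/2$ and $|\psi_v-\psi_0|\le Cv\langle\xi\rangle1_J$. If $v$ is large, then $|\psi_v-\psi_0|\le\psi_v+Cv\langle\xi\rangle1_J$. Moreover,

$$|\psi_0-\phi-s\phi'|\le Cs^21_J,\qquad\mathbb E[V;\,V<1]\le\varepsilon\theta.$$

Therefore

$$|e_j(\xi,y)|\le C(\varepsilon+\theta_0)\langle\xi\rangle1_J(y)+\frac2\theta\,\mathbb E\big[\psi_V(y);\ V\text{ large},\,V<1\big]. \tag{15}$$

The first term contributes at most $C(\varepsilon+\theta_0)p$ to $|\mathcal R|p$.

Suppose that $v$ is large and $\psi_v(y)>0$. Then $v\ge2\theta$, so $\hat v\ge v/2$. Also, $y=v\xi+(1-v)z$ for some $|z|\le2r$, which gives $\langle y\rangle\le Cv2^j$. If $|y|>2r$, it also shows that $y$ lies between $0$ and $\xi$. For such $v$ and $y$,

$$\int_{\mathbb R}\psi_v(y)\,d\xi=\frac1{\hat v}\le Cv\,4^j\langle y\rangle^{-2}.$$

Let $m_j(y)$ be the supremum of $p$ on $\operatorname{supp}\chi_j$, restricted to the points beyond $y$ if $|y|>2r$. The second term of (15) contributes to $|\mathcal R|p(y)$ at most

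$$C\varepsilon\langle y\rangle^{-2}\sum_j4^jm_j(y).$$

Let $y>2r$. At most three nonzero terms of this sum have $2^{j-2}<\langle y\rangle$. By (3), each of them is at most $C\langle y\rangle^2p(y)$. For every other nonzero term, the interval

$$\Delta_j=\{\xi\ge0:\ 2^{j-2}\le\langle\xi\rangle\le2^{j-1}\}$$

lies between $y$ and the positive part of $\operatorname{supp}\chi_j$. So (3) gives $4^jm_j(y)\le C\int_{\Delta_j}\xi p\,d\xi$. By (4), the whole sum is at most $C\langle y\rangle^2p(y)$.

The case $y<-2r$ is symmetric. For $|y|\le2r$, the same argument bounds the sum by a constant, and $p(y)$ is bounded below. Thus $|\mathcal R|p\le C(\varepsilon+\theta_0)p$. Choosing $\varepsilon$ and $\theta_0$ small proves (ii).

*Step 3: the remaining properties.* Let $y$ belong to a compact interval $K$ with $J\subset K\subset I$, and let $\xi$ lie outside a fixed compact neighborhood of $K$ in $I$. If $\psi_v(y)>0$, then $1-v=(\xi-y)/(\xi-z)$ is bounded below. Hence $\psi_v(y)\le C_K$, and (15) gives $|e_j(\xi,y)|\le C_K\langle\xi\rangle$. This proves (iii).

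For $f\in C_c(I)$, only finitely many $j$ occur. Each function $y\mapsto\int\chi_jf\psi_v(y)\,d\xi$ is continuous. It is bounded by $2\|\phi\|_\infty\|f\|_1$ if $v\le1/2$, and by $\|f\|_\infty/\hat v$ otherwise. By dominated convergence, $\mathcal Rf$ is continuous. Its support lies in the convex hull of $J\cup\operatorname{supp}f$. The mixture defining $\mathcal Tf$ is uniformly bounded, so (i) follows. For general $f\in\mathcal B$, continuity of $\mathcal Rf$ follows from (iii). $\square$

Let $f\in\mathcal B$, and let $\chi\in C_c(I)$ run through cutoffs equal to $1$ on intervals increasing to $I$. By (ii) and (iii), the functions $\mathcal T(\chi f)$ converge pointwise to $\mathcal Tf$ and are bounded by a multiple of $p$. Hence $\mathcal Tf$ is always centered, and it is nonnegative if $f$ is.

By (ii), $1+\mathcal R$ is invertible on $\mathcal B$. Since $\phi$ is centered and $\phi'$ is not, (12) gives

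$$h=\mathcal Tf-\ell_0(f)\phi\qquad\text{for }h\in\mathcal B_0,\quad f=(1+\mathcal R)^{-1}h. \tag{16}$$

## 4. The Realizability Analysis

We now combine countably many models into one regular SDE. For a fixed system, let $\mathcal C$ be the convex cone of functions in $C_c(I)$ that are nonnegative multiples of marginals of $\rho$-models on this system.

**Lemma 8.** *If $\mathcal C\neq\{0\}$, there is a set $\mathcal C^\circ$ of nonnegative centered functions in $C_c(I)$ with the following properties.*

(i) *Every element of $\mathcal C$ is a limit in $\mathcal B$ of elements of $\mathcal C^\circ$.*

(ii) *A probability density with finite variance is realizable with $\rho$ if it equals, almost everywhere, a countable sum of elements of $\mathcal C^\circ$.*

**Proof.** *Step 1: reduction of the system.* Pass to the quotient by the invariant subspace $\bigcap_j\ker(c^TA^j)$. This changes no output and makes the system observable.

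The matrices $Q$ of the $\rho$-models on this system form a convex cone. Choose one, $Q_*$, of maximal rank. Its range $N$ contains the ranges of all the others. By (5), every $\rho$-model takes values in $\sum_jA^jN$. We restrict the system to this subspace and identify the subspace with $\mathbb R^n$.

Let $Z$ be the model given by Lemma 3 for $Q_*$, with ellipsoid $\mathcal E$. By (5), it is a $\rho$-model.

*Step 2: smoothing one model.* Let $X$ be a $\rho$-model with marginal $g\in C_c(I)$. Let $K$ be the convex hull of the support of $X(0)$. It contains the mean $0$.

Put $\tilde X=\sum_{i=0}^n\vartheta_iX^{(i)}$, where the $X^{(i)}$ are independent copies of $X$ and $\vartheta$ is independent and uniform on the simplex. This is a $\rho$-model. Its state has support $K$ by Carathéodory's theorem, and its marginal density is at most $(n+1)\|g\|_\infty$.

Let $X'$ be the mixture of $X$ and $\tilde X$ with weights $1-\delta$ and $\delta$. Its pair $(\mu',\Sigma')$, given by (8), is carried by $K$, and $\mu'$ has support $K$. The values of $\Sigma'$ have ranges in $N$, because its total mass does.

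Let $(\mu_\delta,\Sigma_\delta)$ be the pair of $\delta Z$. The independent sum $X'+\delta Z$ is a $\rho$-model with the pair

$$\big(\mu'*\mu_\delta,\ \ \Sigma'*\mu_\delta+\mu'*\Sigma_\delta\big). \tag{17}$$

Both components are smooth. They vanish, with all their derivatives, off the open convex set $K+\delta\mathcal E$, which contains $0$. On this set the first component is positive and the second has range $N$.

Let $\mathcal C^\circ$ consist of the positive multiples of those marginals of such sums that belong to $C_c(I)$. As $\delta\to0$, the marginal of $X'+\delta Z$ converges uniformly to $g$, with support in a fixed compact subset of $I$. This proves (i).

*Step 3: summation.* Let the given density be $\sum_{j\ge1}g_j$. Let $(\mu_j,\Sigma_j)$ be the corresponding multiples of the pairs (17), and put

$$D_j=\{\mu_j>0\},\qquad Q_j=\int\Sigma_j,\qquad P_j=\int xx^T\mu_j.$$

By (5),

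$$\int y^2g_j\,dy=\operatorname{tr}\Big(Q_j\int_0^\infty e^{tA^T}cc^Te^{tA}dt\Big).$$

The matrix integral is positive definite by observability. Hence $\sum Q_j$ and $\sum P_j$ converge.

The sum $\sum\mu_j$ need not be smooth. To separate its terms, we add a coordinate $u$ in the open unit disc $B\subset\mathbb R^2$, with drift $-u$. Let $(\nu_0,\Gamma_0)$ be the pair on $B$ given by Lemma 3 for this drift, with $Q$ twice the identity. For $j\ge1$, let $\nu_j$ be a smooth radial probability density with compact support in $\{1-1/j<|u|<1\}$. Put $\Gamma_j=2\nu_ju^\perp(u^\perp)^T$, where $u^\perp=(-u_2,u_1)$. Then

$$-\nu_ju\cdot\nabla F+\tfrac12\Gamma_j:\nabla^2F=\nu_j(u^\perp\cdot\nabla)^2F, \tag{18}$$

so $(\nu_j,\Gamma_j)$ is a stationary pair.

Choose $\varepsilon_j\in(0,1)$ with $\varepsilon_j\|(\mu_j,\Sigma_j)\|_{C^j}\le2^{-j}$, and set

$$(\tilde\nu_j,\tilde\Gamma_j)=(1-\varepsilon_j)(\nu_j,\Gamma_j)+\varepsilon_j(\nu_0,\Gamma_0),$$

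$$\mu=\sum_j\mu_j(x)\tilde\nu_j(u),\qquad\Sigma=\sum_j\operatorname{diag}\big(\Sigma_j(x)\tilde\nu_j(u),\ \mu_j(x)\tilde\Gamma_j(u)\big).$$

This is a stationary pair for the drift $(Ax,-u)$.

A compact subset of $B$ meets only finitely many of the supports of the $\nu_j$. Hence both series converge locally on $\mathbb R^n\times B$ with all their derivatives. Put $D'=\bigcup_jD_j$ and $D=D'\times B$. The set $D$ is connected, contains $0$ and carries the pair. On $D$, we have $\mu>0$, and $\Sigma$ has range $N\times\mathbb R^2$.

The pair vanishes to infinite order on $\partial D'\times B$, so the compact subsets of this set are negligible. The set $\mathbb R^n\times\partial B$ is also negligible. To see this, use in (7) cutoffs that depend only on $|u|$. The terms (18) then vanish identically, and $(\nu_0,\Gamma_0)$ vanishes to infinite order on $\partial B$.

Lemma 1 now gives a regular SDE. Its output $c^Tx$ has density $\sum g_j$. By (5), its covariance function is $\sum_jc^Te^{|t|A}P_jc$, which is a multiple of $\rho$. $\square$

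**Theorem 2.** *Let $\rho$ have a rational spectral density without real zeros, and let $p$ be admissible. The following statements are equivalent.*

(a) *The density $p$ is realizable with $\rho$ by a regular SDE (2).*

(b) *For some $\varepsilon>0$, every centered probability density $\tilde p$ that is continuous on $I$ and satisfies $|\tilde p-p|\le\varepsilon p$ is compatible with $\rho$.*

(c) *For some bump $\phi$ and some $\varepsilon>0$, the function $p-\varepsilon\phi$ is nonnegative and compatible with $\rho$.*

*The stationary solution in (a) is mixing, and its output has paths of class $C^{k-1}$.*

**Proof.** *(b) implies (c).* Take $\tilde p=(p-\varepsilon'\phi)/(1-\varepsilon')$ with $\varepsilon'$ small.

*(a) implies (c).* Let $(\mu,\Sigma)$ be the pair of the SDE. The matrix $Q=\int\Sigma$ has range $N$, so $P$ is positive definite. Apply Lemma 3 to $Q$ with $m=\max(n,(k+2)d)$. Scale the resulting model so that its marginal $\phi$ is a bump and its pair $(\mu_*,\Sigma_*)$ has compact support in $D$.

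On this support, $\mu$ is bounded below, and $\Sigma$ is bounded below by a positive multiple of $Q$. For small $\varepsilon$, it follows that $(\mu-\varepsilon\mu_*,\Sigma-\varepsilon\Sigma_*)$ is a stationary pair whose first component is positive on $D$. Its matrix of second moments is a multiple of $P$. By Theorem 1 and (5), $p-\varepsilon\phi$ is compatible with $\rho$.

*(c) implies (a) and (b).* Since $\phi$ is compatible, we may decrease $\varepsilon$. We can thus assume that $q=p-\varepsilon\phi\ge0.9\,p$. Take $\mathcal T$ from Lemma 7. Then $|\mathcal R|q\le q/9$.

*Step 1: an exact representation.* We show that

$$p=g+\mathcal Tf+\tau\phi,\qquad f\in\mathcal B,\quad\inf_I f/p>0,\quad\tau>0, \tag{19}$$

where $g\in C_c(I)$ is a multiple of the marginal of a $\rho$-model.

Let $\eta\in(0,1)$, and let $K_1\subset I$ be a compact interval. The approximations of $q$ in Lemma 5 are bounded by $C_1q$ for some $C_1\ge1$. Fix an integer $L\ge8C_1/\eta$. By Lemmas 5 and 7(iii), we can choose successively such approximations $g_1,\dots,g_L$ and increasing compact intervals $K_2,\dots,K_{L+1}\subset I$ so that $\operatorname{supp}g_l\subset K_{l+1}$ and

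$$|g_l-q|\le\frac\eta8q,\qquad|\mathcal R|(q1_{I\setminus K_{l+1}})\le\frac\eta9q\qquad\text{on }K_l.$$

Put

$$g=\frac{1-\eta}L\sum_{l=1}^Lg_l,\qquad h=q-g,$$

$$s(y)=\eta+\frac{1-\eta}L\,\#\{l\le L:\ y\notin K_{l+1}\},\qquad w=sq.$$

If $y\notin K_{l+1}$, then $q-g_l=q$ at $y$. If $y\in K_l$, then $|q-g_l|\le\eta q/8$ at $y$. At most one index $l$ is of neither kind, and for it $|q-g_l|\le C_1q$. Hence

$$|h-w|\le\eta q/4\le w/4.$$

We also have $|\mathcal R|w\le w/3$. Indeed, let $y\in K_L$, and let $l$ be the least index with $y\in K_l$. On $K_{l+1}$ we have $s\le s(y)+1/L\le2s(y)$, and $s\le1$ everywhere. Therefore

$$|\mathcal R|w(y)\le\tfrac29s(y)q(y)+\tfrac19\eta q(y)\le\tfrac13w(y).$$

If $y\notin K_L$, then $s\le2s(y)$ on all of $I$, and the same bound holds.

Let $f=(1+\mathcal R)^{-1}h$. The Neumann series gives

$$|f-h|\le\frac54\sum_{j\ge1}3^{-j}w=\frac58w.$$

Thus $w/8\le f\le2w$, and in particular $\inf f/p>0$. Since $s=\eta$ on $K_1$,

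$$|\ell_0(f)|\le C\Big(\eta+\int_{I\setminus K_1}\langle\xi\rangle^2p\,d\xi\Big),$$

with $C$ independent of $\eta$ and $K_1$. Choose $\eta$ and $K_1$ so that the right side is less than $\varepsilon$. The function $h$ is centered, so (16) gives (19) with $\tau=\varepsilon-\ell_0(f)$.

*Step 2: exhaustion.* Fix one system that carries the models for $g$, for $\phi$ and for Lemma 7. Let $\mathcal C$ and $\mathcal C^\circ$ refer to this system. Put

$$\mathcal O=\{g'+\mathcal Tf'+\tau'\phi:\ g'\in\mathcal C,\ f'\in\mathcal B,\ \inf f'/p>0,\ \tau'>0\}.$$

The elements of $\mathcal O$ are nonnegative. By (16), $\mathcal O$ is open in $\mathcal B_0$. By (19), it contains $p$.

Let $p_0=g'+\mathcal Tf'+\tau'\phi$ be any probability density in $\mathcal O$. For a suitable cutoff $\chi\in C_c(I)$ with $0\le\chi\le1$, the function

$$\bar g=\tfrac12\big(g'+\mathcal T(\chi f')+\tau'\phi\big)\in\mathcal C$$

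has integral greater than $\frac13\int p_0$. Moreover, $p_0-\bar g\in\mathcal O$. By openness and Lemma 8(i), there is $g_1^\circ\in\mathcal C^\circ$ such that

$$p_1=p_0-g_1^\circ\in\mathcal O,\qquad\int p_1\le\frac23\int p_0.$$

Repeating this step gives $p_0=\sum_jg_j^\circ$ almost everywhere. By Lemma 8(ii), $p_0$ is realizable, and hence also compatible. Since $\mathcal O$ is a neighborhood of $p$ in $\mathcal B_0$, both (a) and (b) follow.

The last assertion of the theorem is Lemma 2. $\square$

Compatible densities that fail (b) can be realized after an arbitrarily small change.

**Corollary 1.** *Let $\rho$ be as in Theorem 2, and let $p$ be admissible and compatible with $\rho$. Then $(1-\varepsilon)p+\varepsilon\phi$ is realizable with $\rho$ for every bump $\phi$ and every $\varepsilon\in(0,1)$.*

**Proof.** This density is bounded above and below by positive multiples of $p$, so it is admissible. It satisfies (c). $\square$

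## 5. Examples

Conditions (b) and (c) do not involve SDEs or ergodicity. They can therefore be checked with the simplest randomized models of [8,9].

**Example 1.** *Every even unimodal admissible density is realizable with every rational spectral density that has no real zeros.*

Let $\zeta$ be a complex random variable with a rotation-invariant law and a finite second moment. Let $\Omega$ be independent of $\zeta$, with density $S$. The process $\operatorname{Re}(\zeta e^{i\Omega t})$ has correlation function $\rho$, and its marginal is the law of $\operatorname{Re}\zeta$. So the projection of such a planar law onto a line is compatible with every $\rho$.

The uniform density on $(-s,s)$ is the projection of the planar density

$$\frac1{2\pi s\sqrt{s^2-|z|^2}},\qquad|z|<s.$$

An even unimodal density $p$ is a mixture of these uniform densities. Hence it is the projection of a radial density that is bounded below near the origin. A bump $\phi_{m,r}$ is the projection of a bounded radial density supported in the disc of radius $r$. For small $r$ and $\varepsilon$, the function $p-\varepsilon\phi_{m,r}$ is therefore the projection of a nonnegative radial function. This is condition (c).

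After centering, this covers all three test distributions used in [5]. For instance, for every $k\ge1$ there is a mixing regular SDE (2) whose output is exactly uniform, has spectral density proportional to $(1+\omega^2)^{-k}$, and has paths of class $C^{k-1}$. A linear filter driven by Lévy noise cannot produce this process, since its marginal is infinitely divisible.

**Example 2.** *Every admissible density is realizable with every correlation function that is convex on $[0,\infty)$ and has a rational spectral density.*

Such a function has the Pólya representation

$$\rho(t)=\int_0^\infty(1-|t|/L)_+\,L\rho''(L)\,dL.$$

Its spectral density is an absolutely continuous mixture of Fejér kernels, so it has no real zeros. Draw $L$ with density $L\rho''(L)$, and divide the line by a uniformly shifted grid with step $L$. Assign to the cells independent values with a given centered law of finite variance. The resulting process has correlation function $\rho$. Thus all such laws are compatible, and (b) holds.

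In particular, one may take $\rho(t)=\sum_{i=1}^lw_ie^{-\lambda_i|t|}$ with $w_i,\lambda_i>0$ and $\sum w_i=1$. These are the correlation functions treated in [4]. Here no decomposition of $p$ as a convolution is required.

**Example 3.** *A density that is not even is not realizable with $\rho(t)=e^{-\alpha|t|}\cos t$ when $\alpha>0$ is sufficiently small.*

For a process as in Definition 2,

$$\mathbb E|Y(0)+Y(\pi)|^2=2v(1-e^{-\alpha\pi}).$$

If $p$ is compatible with these correlation functions along a sequence $\alpha\to0$, then $Y(0)$ and $-Y(0)$ have the same law. Hence the symmetry assumption in Example 1 cannot be removed.

## 6. Conclusions

For admissible marginal densities and rational spectral densities without real zeros, we have characterized the pairs that are generated exactly by regular SDEs with linear drift. They are the pairs for which the density lies in the interior of the compatible set. In this interior, it is no additional restriction to require a finite-dimensional Markov state, a linear drift, smooth coefficients and mixing. The criterion holds for all such spectra when the density is even and unimodal, and for all admissible densities when the correlation function is convex.

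The theorem is an existence result. It gives no bound on the dimension of the state and no rate of mixing, and it does not decide compatibility for a general pair. Spectral densities with real zeros and unbounded marginal densities are not covered.

## References

1. Doob, J.L. The elementary Gaussian processes. *Ann. Math. Stat.* **1944**, *15*, 229–282.
2. Wong, E. The construction of a class of stationary Markoff processes. *Proc. Sympos. Appl. Math.* **1964**, *16*, 264–276.
3. Cai, G.Q.; Lin, Y.K. Generation of non-Gaussian stationary stochastic processes. *Phys. Rev. E* **1996**, *54*, 299–303.
4. Bibby, B.M.; Skovgaard, I.M.; Sørensen, M. Diffusion-type models with given marginal distribution and autocorrelation function. *Bernoulli* **2005**, *11*, 191–220.
5. Averina, T. Conditional optimization of algorithms for estimating distributions of solutions to stochastic differential equations. *Mathematics* **2024**, *12*, 586.
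6. Primak, S.; Lyandres, V. On the generation of the baseband and narrowband non-Gaussian processes. *IEEE Trans. Signal Process.* **1998**, *46*, 1229–1237.
7. Grigoriu, M. Simulation of stationary non-Gaussian translation processes. *J. Eng. Mech.* **1998**, *124*, 121–126.
8. Mikhailov, G.A. Approximate models of random processes and fields. *USSR Comput. Math. Math. Phys.* **1983**, *23*, 28–33.
9. Mikhailov, G.A.; Voitishek, A.V. *Numerical Statistical Modeling. Monte Carlo Methods*; Academia: Moscow, Russia, 2006.
10. Lee, J. On the construction of stationary processes and random fields. *arXiv* **2023**, arXiv:2312.07775.
11. Gyöngy, I. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Relat. Fields* **1986**, *71*, 501–516.
12. Trevisan, D. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.* **2016**, *21*, no. 22.
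13. Ichihara, K.; Kunita, H. A classification of the second order degenerate elliptic operators and its probabilistic characterization. *Z. Wahrsch. Verw. Gebiete* **1974**, *30*, 235–254.
14. Pichór, K.; Rudnicki, R. Continuous Markov semigroups and stability of transport equations. *J. Math. Anal. Appl.* **2000**, *249*, 668–685.
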